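# Distributed Nonconvex Optimization Is Equivalent to Mean Estimation over Every Memoryless Uplink

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the round complexity of smooth nonconvex distributed optimization over every memoryless server network. The network may combine any participation law, any limits on local computation, and any multiple-access channel. Let $\tau(r)$ be the number of rounds it needs to estimate, with unit error, the mean of vectors of norm at most $r$, and let $N=L\Delta/\varepsilon$. In high dimension, the complexity of finding an $\varepsilon$-stationary point is $\sup_{1\le r\le N}N\tau(r)/r$, up to a factor $\log^2N$ and a constant factor in $\varepsilon$. The lower bound loses only absolute constants and allows arbitrary encodings, local steps and node memory. As an application, we obtain the optimal rate, up to constants, for the combination of compression, partial participation and mini-batching.

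## 1 Introduction

A federated method works under several constraints at once. Nodes are often unavailable, messages are short or noisy, and a node processes little data per round. The usual approach designs a method for each combination. DASHA-PP (Tyurin and Richtárik, 2023b), for instance, handles compression, partial participation and mini-batches together.

Its authors observe that the method benefits less from large batches than expected. They explain this by computing a variance in a much simpler problem, that of estimating a mean. This suggests a general question:

> *Is the cost of nonconvex optimization over a network determined by the cost of estimating one mean over that network?*

We prove that it is, with no assumption on the structure of the channel.

## 2 Optimization Problem

We study

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m f_{ij}(x),\qquad n\ge2,\quad m\ge1,$$

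where node $i$ holds $f_{i1},\dots,f_{im}$. The case $m=1$ is the gradient setting.

**Assumption 1.** $f(0)-\inf f\le\Delta$.

**Assumption 2.** Every $f_{ij}$ has an $L$-Lipschitz gradient.

No similarity between nodes is assumed. An *$\varepsilon$-solution* is a random point $\hat x$ with $\mathrm E\|\nabla f(\hat x)\|^2\le\varepsilon$. We put $N:=L\Delta/\varepsilon$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Networks

**Definition 1.** A *network* consists of the law of a state $s$, integer budgets $0\le B_i(s)\le B_{\max}$ with $B_{\max}\ge1$, a message alphabet for each node, and a Markov kernel $P$. A round has three steps.

1. A fresh independent state $s$ is drawn and announced.
2. Node $i$ makes at most $B_i(s)$ adaptive oracle calls and chooses a message $\mu_i$.
3. The server receives $Y\sim P(\cdot\mid s,\mu_1,\dots,\mu_n)$ and broadcasts it.

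All parties share a random seed and have unlimited memory. The *public history* consists of the seed, the states and the outputs $Y$. A node's actions are arbitrary measurable functions of this history and its own oracle replies. The final answer is a function of the public history.

Examples include participation that is non-uniform and correlated across nodes, random bandwidths, packet losses, collisions, in-network summation, and over-the-air aggregation.

In optimization, a call of node $i$ names an index $j$ and two arbitrary points. It returns the value and gradient of $f_{ij}$ at both. As in the initialization of DASHA-PP, gradients at the starting point are free: all $\nabla f_{ij}(0)$ are public. We write $T^*$ for the least number of rounds in which some algorithm finds an $\varepsilon$-solution of every problem satisfying Assumptions 1 and 2.

### 2.2 Mean Estimation

An *input* is a tuple $v=(v_{ij})$ of vectors. Its *size* is $\max_{ij}\|v_{ij}\|$, and its mean is $\bar v$. The network is unchanged, but a call $j$ of node $i$ now returns $v_{ij}$.

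**Definition 2.** $\tau(r)$ is the least number of rounds in which some protocol returns $\hat v$ with $\mathrm E\|\hat v-\bar v\|^2\le1$ on every input in $\mathbb R^d$ of size at most $r$. We define

$$\Phi(N):=\sup_{1\le r\le N}\frac Nr\,\tau(r).$$

## 3 Motivation and Related Work

**1. Methods.** SPIDER and PAGE (Fang et al., 2018; Li et al., 2021) reduce variance by estimating gradient differences. MARINA and DASHA (Gorbunov et al., 2021; Tyurin and Richtárik, 2023a) add compression, and DASHA-PP adds partial participation. Our method arranges the differences in a binary tree. This device comes from private counting (Dwork et al., 2010) and was used for gradients by Asi et al. (2021) and Arora et al. (2023).

**2. Nonconvex lower bounds.** The standard tools are the chains of Carmon et al. (2020) and Arjevani et al. (2023). Distributed versions fix a particular model and restrict the algorithms or the messages (Huang et al., 2022; Patel et al., 2022; Tyurin, 2026).

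The closest construction is that of Peng et al. (2026). They prove that a sum of $n$ individually smooth functions requires $\Omega(n+\sqrt nN)$ gradients. Each stage of their chain hides a direction as the mean of a sign table, behind a smooth gate. We also use hidden means, gates, and their way of counting short stages. Their bound concerns gradient queries and one explicit input distribution.

**3. Mean estimation.** This problem has been studied under bit constraints (Suresh et al., 2017) and general sampling laws (Chen et al., 2020). Reductions from it give lower bounds in convex optimization under specific privacy and communication constraints (Acharya et al., 2021; Salgia et al., 2025). We know of no published two-sided reduction for nonconvex problems over arbitrary channels.

*Table 1. Rounds divided by $N$, with participation probability $p_{\rm a}$, batch size $B$, and compression parameter $\omega$. Messages of $b$ bits correspond to $\omega\approx d/b$.*

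| Result | Bound |
|---|---|
| DASHA-PP-PAGE | $O\big(1+\frac{\omega}{p_{\rm a}\sqrt n}+\frac{\sqrt m}{p_{\rm a}\sqrt{nB}}\big)$ |
| Gradient count of Peng et al. (2026) | $\Omega\big(\frac{\sqrt m}{p_{\rm a}\sqrt n\,B}\big)$ |
| Theorem 3 | $\Theta\big(1+\frac{d/b}{p_{\rm a}\sqrt n}+\frac{\sqrt m}{p_{\rm a}\sqrt n\,B}\big)$ |
| Theorems 1 and 2, **every network** | $\sup_{1\le r\lesssim N}\tau(r)/r$, up to $\log^2N$ |

## 4 Contributions

- **Every optimizer yields a mean estimator.** A $T$-round optimization algorithm gives $\tau(r)=O(rT/N)$ for all $r\le cN$, over the same network and in the same dimension. This is our main result.
- **One method is nearly optimal on all networks.** It uses a mean estimator as a black box and takes no local optimization steps.
- **We obtain explicit optimal rates.** The compression term of DASHA-PP is optimal among all encodings. Its additional loss of up to $\sqrt B$ for large batches can be removed.

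## 5 Algorithm Description and Main Challenges Towards a General Lower Bound

Let $\rho=\sqrt\varepsilon/6$, and let $J$ be the least integer with $2^J\ge72N$.

> **Algorithm 1 (DYADIC).**
>
> **Input:** positive weights $\lambda_0,\dots,\lambda_{J-1}$ with $\sum_l1/\lambda_l\le1$.
>
> Set $x^0=0$ and $g^0=\nabla f(0)$. For $t=0,\dots,2^J-1$:
>
> 1. If $t\ge1$, let $2^l$ be the largest power of two dividing $t$, and let $t'=t-2^l$. Run an estimator attaining $\tau(\lambda_l2^l)$ on
> $$v_{ij}=\frac{\lambda_l}{\rho}\big(\nabla f_{ij}(x^t)-\nabla f_{ij}(x^{t'})\big),$$
> and set $g^t=g^{t'}+\rho\hat v/\lambda_l$.
> 2. Set $x^{t+1}=x^t-\frac\rho L\,g^t/\|g^t\|$, with $0/0=0$.
>
> **Output:** $x^t$, where $t$ is uniform among the $2^{J-1}$ indices with the smallest $\|g^t\|$.

The method solves about $N/r$ estimation problems of size $r$ at each dyadic scale. To show that every method must pay for them, we have to overcome four difficulties.

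*Dimension.* If each stage of a chain has its own coordinates, its vectors have few coordinates and are cheap to send. We reuse one block of $d/2$ coordinates for all stages. A hidden clock in the other coordinates selects the stage.

*Local steps.* A node might pass a stage without communicating. We give the vectors to one half of the nodes and the gates to the other half, adapting the splitting idea of Arjevani and Shamir (2015). A query that opens a gate is then computable from public information.

*Lists.* An optimizer can test many points and learns from the oracle which one works. An estimator must give a single answer. We first solve this selection problem in low dimension, by placing the input among public dummy inputs. The resulting estimator then checks candidates in full dimension.

*Unknown hard inputs.* For a general channel we cannot write down a hard distribution. Our chain therefore works for all distributions. Minimax duality and boosting then produce a worst-case estimator.

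## 6 Theorems

### 6.1 General Networks

**Theorem 1.** *Let $N\ge1$. On every network, DYADIC finds an $\varepsilon$-solution in*

$$\sum_{l=0}^{J-1}2^{J-1-l}\,\tau(\lambda_l2^l)\tag{1}$$

*rounds. For $\lambda_l=2\min\{J,2^{J-l}\}$, this is at most $\frac12J^2\,\Phi(288N)$.*

**Theorem 2.** *Let $N\ge C$ and fix any network. Suppose an algorithm finds an $\varepsilon$-solution in $T$ rounds for every problem satisfying Assumptions 1 and 2. Put $\ell=\ln\big(nmB_{\max}N(T+1)\big)$. If*

$$d\ge C(N+\ell)\,\ell,\tag{2}$$

*then $T\ge\Phi(cN)$.*

**Corollary 1.** *If $N\ge C$ and (2) holds with $T=T^*$, then*

$$\Phi(cN)\ \le\ T^*\ \le\ C\log^2N\cdot\Phi(288N).$$

Hence DYADIC reaches accuracy $\varepsilon$ within $O(\log^2N)$ times the rounds that any algorithm needs for accuracy $c\varepsilon$. This bounds the worst-case benefit of local steps, error feedback and persistent control variates on every network.

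### 6.2 Compression, Partial Participation and Mini-Batches

We use the participation assumption of DASHA-PP. Each node participates with probability $p_{\rm a}>0$, each pair participates with the same probability $p_{\rm aa}\le p_{\rm a}^2$, and rounds are independent. A participating node makes $B$ calls and delivers $b$ bits, where $1\le B\le m$ and $1\le b\le d$. Other nodes make no calls and deliver nothing.

**Theorem 3.** *Suppose $N\ge C\sqrt{nm}$ and (2) holds with $\ell=\ln(nmdN/p_{\rm a})$. Then*

$$T^*=\Theta\left(\frac{L\Delta}{\varepsilon}\left[1+\frac1{p_{\rm a}\sqrt n}\left(\frac db+\frac{\sqrt m}B\right)\right]\right).$$

*The upper bound holds for all $N\ge1$ and all $d$.*

The batch term decreases as $1/B$, whereas the bound for DASHA-PP-PAGE decreases as $1/\sqrt B$ under Assumption 2. The variance calculation of Tyurin and Richtárik (2023b, Appendix C) concerns one round. Over more than $1/p_{\rm a}$ rounds, the error caused by missing nodes decays exponentially, and the obstruction disappears.

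### 6.3 Heterogeneous Nodes

Now let the nodes participate independently, each with its own parameters $p_i,b_i,B_i$ in the ranges above. Put

$$t_i=\frac1{p_i}\Big(\frac d{b_i}+\frac{\sqrt m}{B_i}\Big),\qquad \kappa=1+\frac1n\Big(\sum_{i=1}^nt_i^2\Big)^{1/2}.$$

**Theorem 4.** *Suppose $N\ge Cn\sqrt m$ and (2) holds with $\ell=\ln(nmdN/\min_ip_i)$. Then*

$$\frac{c\,\kappa N}{\sqrt{1+\ln n}}\le T^*\le C\kappa N\log^2N.$$

**Scope.** The results assume independent rounds and a free downlink. The lower bounds use high dimension and oracle access. We do not know whether the factor $\log^2N$ can be removed for all networks.

## A Auxiliary Facts

We use the following standard facts.

**F1.** If $w$ is uniform on the unit sphere of a $D$-dimensional subspace and $\|y\|\le R$, then $\Pr(\langle w,y\rangle\ge1)\le e^{-D/(2R^2)}$.

**F2 (Johnson–Lindenstrauss).** Fix $Q\ge2$ vectors and $\delta\in(0,1)$. Let $G$ have $D_0\ge C\delta^{-2}\ln(Q/\delta)$ rows and independent $\mathcal N(0,1/D_0)$ entries. With probability at least $1-\delta$, all pairs $x,y$ of these vectors satisfy $|\langle Gx,Gy\rangle-\langle x,y\rangle|\le\delta\|x\|\|y\|$.

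**F3.** If $\nu_l\propto e^{\eta s_l}$ is a distribution on $Q$ indices, then $\sum_l\nu_ls_l\ge\max_ls_l-(\ln Q)/\eta$.

**F4 (Nemirovski and Yudin, 1983).** Suppose each of $k$ independent estimates is within distance $4$ of a target with probability at least $7/8$. Choose an estimate that has more than half of the estimates within distance $8$, or any estimate if there is none. The choice is within distance $12$ of the target with probability at least $1-e^{-k/4}$.

## B Proofs of Theorems

### B.1 Proof for DYADIC

*Proof of Theorem 1.* Since $\|x^t-x^{t'}\|\le2^l\rho/L$, the input in step 1 has size at most $\lambda_l2^l$. Reading one of its vectors costs one call. Level $l$ occurs $2^{J-1-l}$ times, which gives (1).

Put $e^t=g^t-\nabla f(x^t)$. Then $e^0=0$ and $e^t=e^{t'}+\rho(\hat v-\bar v)/\lambda_l$. The path $t\to t'\to\dots\to0$ uses each level at most once. Minkowski's inequality gives $\mathrm E\|e^t\|^2\le\rho^2$.

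By smoothness,

$$f(x^{t+1})\le f(x^t)-\frac\rho L\|g^t\|+\frac\rho L\|e^t\|+\frac{\rho^2}{2L}.$$

Summing and using $2^J\ge2L\Delta/\rho^2$, we obtain

$$\Gamma:=2^{-J}\sum_t\|g^t\|\le\rho+2^{-J}\sum_t\|e^t\|.$$

Thus $\mathrm E\Gamma^2\le4\rho^2$. The output index $\hat t$ satisfies $\|g^{\hat t}\|\le2\Gamma$ and $\mathrm E\|e^{\hat t}\|^2\le2\rho^2$. Therefore $\mathrm E\|\nabla f(x^{\hat t})\|^2\le(4+\sqrt2)^2\rho^2\le\varepsilon$.

The stated weights satisfy $\sum_l1/\lambda_l\le\frac12\sum_l(1/J+2^{l-J})\le1$ and $\lambda_l2^l\le2^{J+1}\le288N$. So the $l$-th term of (1) is at most $\frac{\lambda_l}4\Phi(2^{J+1})\le\frac J2\Phi(288N)$. ∎

### B.2 The Hard Functions

Split the nodes into two sets of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and let $A$ be either set. Both sets have at least $n/3$ nodes. An *$A$-input* is an input with $v_{ij}=0$ for $i\notin A$. Let $\mathcal V_D(r)$ be the set of $A$-inputs in $\mathbb R^D$ of size at most $r$ with $1\le\|\bar v\|\le50$.

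Fix smooth nondecreasing functions $h,\phi:\mathbb R\to[0,\infty)$ such that:

- $h=0$ on $(-\infty,1]$ and $h=1$ on $[2,\infty)$;
- $\phi=0$ on $(-\infty,-2]$, $\phi'\ge3$ on $[-1,2]$, and $\phi$ is constant on $[3,\infty)$.

Let $\pi$ be a smooth radial map with a fixed profile. It is the identity on the unit ball, has norm at most $2$, and has constant norm outside the ball of radius $2$. Put $\pi_R(x)=R\pi(x/R)$. Along any unit-speed line, the first two derivatives of $\pi_R$ have norms at most $C$ and $C/R$. These bounds are dimension-free, because a line lies in a two-dimensional subspace.

Let $\vartheta(a)=\frac\pi2h(a-1)$ and $\alpha=\sin^2\vartheta$. Thus $\alpha=0$ on $(-\infty,2]$ and $\alpha=1$ on $[3,\infty)$. For $q\in\mathbb R^M$, define the stage selectors

$$\chi_k(q)=(1-\alpha(q_k))\prod_{l<k}\alpha(q_l).$$

**Lemma 1.** *We have $\sum_k\chi_k\le1$. Along any unit-speed line, $\sum_k|\dot\chi_k|\le C$ and $\sum_k|\ddot\chi_k|\le C$.*

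*Proof.* Write $\vartheta_l=\vartheta(q_l)$, and consider the unit vector $\Omega=\bigotimes_l(\cos\vartheta_l,\sin\vartheta_l)$, indexed by $\{0,1\}^M$. Then $\chi_k$ is the sum of $\Omega_\sigma^2$ over the strings $\sigma$ whose first zero is at position $k$. This proves the first claim.

Let $\partial_l$ denote differentiation in $\vartheta_l$. The vectors $\partial_l\Omega$ are orthonormal, as are the vectors $\partial_l\partial_{l'}\Omega$ with $l<l'$. Also $\partial_l^2\Omega=-\Omega$. Hence

$$\|\dot\Omega\|=\|\dot\vartheta\|\le C,\qquad\|\ddot\Omega\|\le\|\ddot\vartheta\|+3\|\dot\vartheta\|^2\le C.$$

By Cauchy–Schwarz, the two sums are at most $2\|\dot\Omega\|$ and $2\|\dot\Omega\|^2+2\|\ddot\Omega\|$. ∎

From now on $D=\lceil d/2\rceil$ and $x=(y,z)\in\mathbb R^{d-D}\times\mathbb R^D$. Take $r\ge1$, inputs $v^1,\dots,v^M\in\mathcal V_D(r)$, and orthonormal vectors $w_1,\dots,w_M\in\mathbb R^{d-D}$. Put

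$$q_k=\langle w_k,\pi_{R_1}(y)\rangle,\qquad\zeta=\pi_{R_2}(z),\qquad u^k=\frac{\bar v^k}{\|\bar v^k\|},\qquad \gamma_i=\frac{n\,\mathbf 1\{i\notin A\}}{n-|A|},$$

and define

$$F_{ij}(x)=\frac{\|x\|^2}2-K\sum_{k=1}^M\phi(q_k-3)-\sum_{k=1}^M\chi_k(q)\Big[3\langle v_{ij}^k,\zeta\rangle+\gamma_i\,h(\langle u^k,\zeta\rangle)\,\phi(q_k)\Big].\tag{3}$$

The second term in the bracket is the *gate* of stage $k$. The average $F$ has the same form, with $\bar v^k$ in place of $v_{ij}^k$ and $1$ in place of $\gamma_i$.

**Lemma 2.** *There are absolute constants $R_2,K,C_0$ and a choice $R_1=C\sqrt M$ such that:*

1. *every $F_{ij}$ is $C_0r$-smooth, and $F(0)-\inf F\le C_0M$;*
2. *if $q_M<3$, then $\|\nabla F(x)\|\ge1$.*

*Proof.* We choose the constants in order. Let $S(q,\zeta)$ be the last sum in $F$.

First, $\|\nabla_\zeta S\|\le150+\|h'\|_\infty\|\phi\|_\infty$. So there is an absolute $R_2\ge1$ such that $\|z\|\ge R_2$ implies $\|\nabla_zF\|\ge1$.

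Next, $\|\zeta\|\le2R_2$ and Lemma 1 give $|S|\le C_1$ and $\|\nabla_qS\|\le C_1$ for an absolute $C_1$. Take $K=(C_1+4)/3$.

The two sums in $F$ now have $q$-gradient of norm at most $C\sqrt M$. Choose $R_1=C\sqrt M\ge\sqrt M$ so that $\|y\|\ge R_1$ implies $\|\nabla_yF\|\ge1$.

*Part 1.* The gap is at most $KM\|\phi\|_\infty+2C_1$. Each bracket in (3), together with its first two derivatives in $(q,\zeta)$, is bounded by $Cr$. By Lemma 1 and the product rule, the same holds for the whole last sum. The middle sum has Hessian norm at most $C$ and gradient norm at most $C\sqrt M$. After composition with $\pi_{R_1}$ and $\pi_{R_2}$, every second directional derivative of $F_{ij}$ has absolute value at most $Cr+C\sqrt M/R_1\le C_0r$.

*Part 2.* We may assume $\|y\|<R_1$ and $\|z\|<R_2$, so both radial maps are locally the identity. Let $k$ be the first index with $q_k<3$.

If $q_k\ge2$, then $\langle w_k,\nabla_yF\rangle\le3-3K+C_1=-1$.

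If $q_k<2$, then $\chi_k=1$ and all other selectors vanish. This remains true under small changes of $q_k$. There are two cases.

- If $\langle u^k,z\rangle\ge2$, then $\langle w_k,\nabla_yF\rangle\le q_k-\phi'(q_k)\le-1$.
- Otherwise, $\langle u^k,\nabla_zF\rangle\le2-3\|\bar v^k\|\le-1$, since $h'\ge0$ and $\phi\ge0$. ∎

### B.3 From an Optimizer to a List

Assume the hypotheses of Theorem 2. We need some terminology.

- A *finder* is a protocol with the access of Section 2.2 that outputs a list of vectors $Z_l$ in the unit ball.
- Its *advantage* on $v$ is $\mathrm E\max_l\langle Z_l,\bar v\rangle$.
- A *prior* is a finitely supported distribution on inputs.
- Protocols indexed by the size $r$ are *cheap* if they exist for all $1\le r\le cN$ and use at most $CrT/N$ rounds. The constants do not depend on the prior.

Protocols may be run on inputs for which they have no guarantee. Put $Q=2nB_{\max}T+1$, so that $\ln Q\le\ell$.

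**Lemma 3.** *For every prior on $\mathcal V_D(r)$, there is a cheap finder with list size $Q$ and average advantage at least $a_0:=1/(8R_2)$.*

*Proof.* Let $M=\lfloor N/(4C_0^2r)\rfloor$. For $r\le cN$ we have $M\ge2$ and $M-1\ge cN/r$. Draw $v^1,\dots,v^M$ independently from the prior, and draw a uniform orthonormal frame $(w_k)$. Run the optimizer on

$$f_{ij}(x)=\frac{4\varepsilon C_0r}{L}\,F_{ij}\Big(\frac{Lx}{2\sqrt\varepsilon\,C_0r}\Big).$$

These functions satisfy Assumptions 1 and 2. We describe all points in the coordinates of $F$. We have $\|\nabla f\|^2\ge4\varepsilon$ whenever $q_M<3$. By Markov's inequality, the output has $q_M\ge3$ with probability at least $3/4$.

*Truncated functions.* Obtain $F_{ij}^{[k]}$ from (3) by setting $q_l=0$ for all $l\ge k$ and deleting the gate of stage $k$. This function depends only on $w_{<k}$, $v^{<k}$ and $v_{ij}^k$. For $i\notin A$, it does not depend on $v^k$. It agrees with $F_{ij}$ near $x$ provided that

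$$q_l<1\ \text{ for all }l\ge k,\qquad\text{and}\qquad i\in A\ \text{ or }\ \langle u^k,\zeta\rangle<1.\tag{4}$$

*The ideal run.* Within each round, process the calls of nodes in $A$ first. The order is immaterial, since nodes do not interact during their calls.

Keep a counter $k$, initially $2$. Before answering a call of a node outside $A$, repeatedly increment $k$ while one of its two points has $\langle u^k,\zeta\rangle\ge1$. Stop the run if $k=M+1$. Answer every call using $F_{ij}^{[k]}$. The free gradients at $0$ depend only on $v^1$.

Fix $l\in\{2,\dots,M\}$. Consider the points queried up to and including the call at which the counter first exceeds $l$. If that never happens, take all queried points and the output. There are at most $Q$ such points. They depend on the frame only through $w_{<l}$.

Conditionally on these points and on $w_{<l}$, the vector $w_l$ is uniform on the sphere of a subspace of dimension at least $d/4$. By F1 and (2), the probability that $q_l\ge1$ at such a point, for some $l$, is at most

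$$MQ\exp\big(-d/(32R_1^2)\big)\le1/4.$$

Outside this event, every answered call satisfies (4), so the ideal and real runs agree. If in addition the counter never reaches $M+1$, the output has $q_M<1$. Hence the ideal counter reaches $M+1$ with probability at least $1/2$.

*A short stage.* Let $T_k$ be the round in which the counter reaches $k$, with $T_2=0$. Put $\theta=\lfloor2T/(M-1)\rfloor\le CrT/N$. Call stage $k$ *short* if it is completed and $T_{k+1}-T_k\le\theta$.

When all $M-1$ stages are completed, at least half are short. So some fixed stage $k$ is short with probability at least $1/4$.

*The finder.* Modify the ideal run by freezing the counter once it reaches this $k$. Through the end of round $T_k$, the modified run does not use $v^k$. Indeed, all calls of round $T_k$ answered at counter value $k$ come from nodes outside $A$.

The finder simulates this part from the shared seed, including $w_{<k}$, $v^{<k}$, the states and the channel outputs. It then executes the next $\min\{\theta,T-T_k\}$ rounds on the real network, with its own input as $v^k$. The network is memoryless, so this continuation has the correct law. If the counter never reaches $k$, the finder uses no real rounds.

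A call of a node in $A$ is answered by reading one vector $v_{ij}^k$. The calls and messages of nodes outside $A$ are functions of public information. The finder outputs the zero vector and the vectors $\zeta/(2R_2)$ for all points queried by nodes outside $A$.

If stage $k$ is short, one of these points has $\langle u^k,\zeta\rangle\ge1$. Since $\|\bar v^k\|\ge1$, the average advantage is at least $\frac14\cdot\frac1{2R_2}$. ∎

### B.4 Generic Lemmas

Let $\mathcal V'_{D'}(r)\subset\mathcal V_{D'}(r)$ consist of the inputs with $2\le\|\bar v\|\le48$.

**Lemma 4.** *Fix a number of rounds, a list size and $a\in(0,1]$. Suppose every prior on $\mathcal V_{D'}(r)$ admits such a finder with average advantage at least $a$. Then one such finder has advantage at least $a/2$ on every input in $\mathcal V'_{D'}(r)$.*

*Proof.* Nodes in $A$ round each vector they read to a finite $(a/4)$-net inside the ball of radius $r$. This maps $\mathcal V'_{D'}(r)$ into a finite subset $\mathcal S$ of $\mathcal V_{D'}(r)$. It moves the mean by at most $a/4$.

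The advantage vectors of finders form a convex subset of $\mathbb R^{\mathcal S}$, because the shared seed can select a finder. Suppose this set missed the open orthant in which all coordinates exceed $3a/4$. A separating hyperplane would then give a prior with average advantage at most $3a/4$ for every finder, a contradiction. Undoing the rounding loses at most $a/4$. ∎

The next lemma uses the stability of exponential weights, as in McSherry and Talwar (2007).

**Lemma 5.** *Let $D_0\le C\ell$. There is a cheap finder with list size one and advantage at least an absolute constant on every input in $\mathcal V'_{D_0}(r)$.*

*Proof.* By Lemma 4, it suffices to treat a prior on $\mathcal V_{D_0}(r)$. Let $H=\lceil C\ell\rceil$, with the constant chosen below. By (2), we may assume $HD_0\le D$.

Draw $v^1,\dots,v^H$ independently from the prior. Concatenate them as $V=H^{-1/2}(v^1,\dots,v^H)$ and pad with zeros. Then $V\in\mathcal V_D(r)$, so Lemma 3 applies to its law.

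Discard the padding and write the list as $Z_l=H^{-1/2}(z_l^1,\dots,z_l^H)$. Replace every block of norm greater than $R:=200/a_0$ by zero. Since $\frac1H\sum_\beta\|z_l^\beta\|^2\le1$, this changes $\langle Z_l,\bar V\rangle$ by at most $50/R=a_0/4$. After this replacement, put

$$s_{l\beta}=\langle z_l^\beta,\bar v^\beta\rangle,\qquad s_l=\frac1H\sum_\beta s_{l\beta}.$$

We have $|s_{l\beta}|\le50R$ and $\mathrm E\max_ls_l\ge3a_0/4$.

With $\eta=4\ell/a_0$, define distributions on the list by

$$\nu_l\propto e^{\eta s_l},\qquad\nu_l^\beta\propto e^{\eta(s_l-s_{l\beta}/H)}.$$

By F3, $\mathrm E\sum_l\nu_ls_l\ge a_0/2$. The ratios $\nu_l^\beta/\nu_l$ lie between $e^{-100R\eta/H}$ and $e^{100R\eta/H}$. Choose the constant in $H$ so that $\sum_l|\nu_l^\beta-\nu_l|\le a_0/(200R)$. Then

$$\mathrm E\,\frac1H\sum_\beta\sum_l\nu_l^\beta s_{l\beta}\ge\frac{a_0}4.\tag{5}$$

The new finder places its input in a uniformly random block $\beta$ and draws the other blocks from the shared seed. It runs the list finder with separate randomness and outputs $R^{-1}\sum_l\nu_l^\beta z_l^\beta$.

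This output lies in the unit ball. It is computable because $\nu^\beta$ uses only the list and the means of the public blocks. Finally, $\beta$ is independent of the pair consisting of $V$ and the list. By (5), the average advantage is at least $a_0/(4R)$. ∎

**Lemma 6.** *Suppose cheap finders with list size one have advantage at least an absolute constant $a\in(0,1]$ on $\mathcal V'_{D'}(r)$. Then there are cheap estimators with mean squared error at most $1$ on all $A$-inputs in $\mathbb R^{D'}$ of size at most $r$.*

*Proof.* For a public vector $g$, let $v\ominus g$ be obtained by subtracting $ng/|A|$ from each $v_{ij}$ with $i\in A$. Its mean is $\bar v-g$. Its size exceeds that of $v$ by at most $3\|g\|$.

*Halving the error.* Suppose $v$ has size at most $r'$ and $\|\bar v\|\le24$. Start from $g=0$ and repeat the following step. Run the finder of size $r'+72$ on $v\ominus g$ to obtain $Z$, and replace $g$ by the projection $g^+$ of $g+\eta Z$ onto the ball of radius $24$.

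Let $e=\|g-\bar v\|\le48$ and $U(g)=(e-2)_+^2$. The function $U$ is a squared distance to a convex set, so it is $2$-smooth. The projection does not increase it. The finder's guarantee applies whenever $e>2$. Therefore

$$\mathrm E[U(g^+)\mid g]\le U(g)-2\eta a\frac{(e-2)_+}{48}+\eta^2\le\Big(1-\frac{2\eta a}{48^2}\Big)U(g)+\eta^2.$$

Take $\eta=a/(2\cdot48^2)$. The fixed point of this recursion is $1/4$. After a constant number of steps, $\mathrm EU\le1/2$, and hence $\Pr(e>4)\le1/8$.

By F4, $k$ independent repetitions give a vector of norm at most $24$ that is within distance $12$ of $\bar v$, except with probability $e^{-k/4}$. The cost is at most $Ck(r'+72)T/N$ rounds.

*All scales.* Now let $v$ be any $A$-input of size at most $r$. Choose an integer $I$ with $4r\le2^I<8r$, and put $\rho_l=r2^{-l}$ and $g_0=0$.

For $l=0,\dots,I-1$, apply the halving procedure to $(24/\rho_l)(v\ominus g_l)$ with $k=9(I-l)$. If it returns $o$, set $g_{l+1}=g_l+\rho_lo/24$. We always have $\|g_l\|\le2r$, so we may take $r'=168\cdot2^l$. All finders used have size at most $960r$.

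If $\|\bar v-g_l\|\le\rho_l$, then $\|\bar v-g_{l+1}\|\le\rho_{l+1}$ except with probability $8^{l-I}$. If the first failure occurs at step $l$, the final error is at most $\rho_l+\sum_{l'\ge l}\rho_{l'}\le3\rho_l$. Thus

$$\mathrm E\|g_I-\bar v\|^2\le\rho_I^2+9\sum_{l<I}8^{l-I}\rho_l^2\le10\rho_I^2\le1.$$

The total cost is at most $C\frac TN\sum_{l<I}(I-l)2^l\le CrT/N$. ∎

### B.5 Proof of Theorem 2

Let $\delta=a_0/204$ and $D_0=\lceil C\ell\rceil$, with $C$ large in terms of $\delta$. We have two cheap protocols:

- by Lemmas 3 and 4, a finder with list size $Q$ and advantage at least $a_0/2$ on $\mathcal V'_D(r)$;
- by Lemmas 5 and 6, an estimator for $A$-inputs in dimension $D_0$.

We use the second to select from the list of the first. Given $v\in\mathcal V'_D(r)$, obtain the list $(Z_l)$. Then draw a fresh public Gaussian matrix $G\in\mathbb R^{D_0\times D}$. By F2, with probability at least $1-\delta$ we have, for all $i,j,l$,

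$$\|Gv_{ij}\|\le2r,\qquad\|GZ_l\|\le2,\qquad|\langle GZ_l,G\bar v\rangle-\langle Z_l,\bar v\rangle|\le\delta.\tag{6}$$

Run the estimator on $(Gv_{ij}/\delta)$ and multiply its output by $\delta$ to get $\hat g$. Given (6), we have $\mathrm E\|\hat g-G\bar v\|\le\delta$. Output the $Z_l$ that maximizes $\langle GZ_l,\hat g\rangle$.

Under (6), each score is within $\delta+2\|\hat g-G\bar v\|$ of $\langle Z_l,\bar v\rangle$. The expected loss against the best list element is then at most $6\delta$. When (6) fails, the loss is at most $96$. We have built a cheap finder with list size one in dimension $D$, whose advantage is at least $a_0/2-102\delta\cdot\frac12$ once $\delta$ is replaced by $\delta/2$ throughout. With this choice, that is $\delta=a_0/408$, the advantage is at least $a_0/4$.

Lemma 6 now gives cheap estimators for $A$-inputs in dimension $D$, for both choices of $A$.

Split an arbitrary input in $\mathbb R^d$ into four parts, using the two sets of nodes and two sets of at most $D$ coordinates. Estimate the mean of each part with root mean squared error $1/4$, by scaling that part by $4$. Adding the four estimates shows that

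$$\tau(r)\le CrT/N\qquad\text{for all }1\le r\le cN.$$

After decreasing $c$, this is $T\ge\Phi(cN)$. ∎

## C Estimating the Mean with Compression and Partial Participation

Put $\psi(x)=\min\{x,x^3\}$. In the setting of Theorem 3, we write $(p_i,b_i,B_i)=(p_{\rm a},b,B)$.

**Lemma 7.** *For every integer $\beta\ge1$, vectors in the unit ball have an unbiased $\beta$-bit code, using shared randomness, with mean squared error at most $C\psi(d/\beta)$.*

*Proof.* Let $g$ be a shared standard Gaussian vector. To encode $x$, send $\operatorname{sign}\langle g,x\rangle$ times an independent sign of mean $\|x\|$. Multiplying this bit by $\sqrt{\pi/2}\,g$ gives an unbiased estimate with second moment $\pi d/2$. Averaging $\beta$ copies settles the case $\beta<4d$.

For $\beta\ge4d$, put $\eta=16\cdot2^{-\beta/d}\le1$. Round each coordinate without bias to an adjacent multiple of $\eta/\sqrt d$. The error is at most $\eta$, so the result lies in the ball of radius $2$. By comparing volumes, this ball contains at most $(2.5\sqrt{2\pi e}/\eta)^d\le2^\beta$ grid points. ∎

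**Lemma 8.** *In the settings of Theorems 3 and 4, the mean of an input of size at most $r$ can be estimated in $\theta\ge1$ rounds with mean squared error at most*

$$\frac{Cr^2}{n^2}\sum_iW_i(p_i\theta),\qquad W_i(k):=\psi\Big(\frac d{b_ik}\Big)+\frac1m\,\psi\Big(\frac m{B_ik}\Big).$$

*Proof.* By scaling, take $r=1$. Node $i$ reads its vectors in a random order. At its $2^l$-th participation, it averages the $\min\{m,2^lB_i\}$ vectors read so far. It encodes this average with $2^lb_i$ bits by Lemma 7, and sends them during participations $2^l,\dots,2^{l+1}-1$.

The server keeps the last complete estimate $\hat v_i$. After $k\ge1$ participations, this estimate has $2^l>k/4$. It is unbiased for the local mean $\bar v_i$ and has variance at most $CW_i(k)$. Given the participation history, these estimates are independent.

Let $k_i$ be the number of participations, $I_i=\mathbf 1\{k_i\ge1\}$, and $P_i=\mathrm EI_i$. Note that $P_i\ge\frac12\min\{1,p_i\theta\}$. Output $\frac1n\sum_iI_i\hat v_i/P_i$. Its mean squared error is at most

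$$\frac C{n^2}\sum_i\frac{\mathrm E[I_iW_i(k_i)]}{P_i^2}+\mathrm E\Big\|\frac1n\sum_i\Big(\frac{I_i}{P_i}-1\Big)\bar v_i\Big\|^2.$$

*First term.* If $p_i\theta\le1$, the $i$-th summand is at most $W_i(1)/P_i\le2W_i(p_i\theta)$. Otherwise, use $W_i(k)\le(1+(p_i\theta/k)^3)W_i(p_i\theta)$ and the Chernoff bound $\Pr(k_i<p_i\theta/2)\le e^{-p_i\theta/8}$. The summand is then at most $CW_i(p_i\theta)$.

*Second term.* Under independent participation, the cross terms vanish. In the setting of Theorem 3, all pairs $I_i,I_{i'}$ have the same covariance

$$\varrho=(1-2p_{\rm a}+p_{\rm aa})^\theta-(1-p_{\rm a})^{2\theta}\le0.$$

Consequently,

$$\mathrm E\Big\|\sum_i(I_i-P_i)\bar v_i\Big\|^2=\Pr(I_1=1,I_2=0)\sum_i\|\bar v_i\|^2+\varrho\Big\|\sum_i\bar v_i\Big\|^2.$$

In both settings, the second term is at most $n^{-2}\sum_i\min\{P_i,1-P_i\}/P_i^2$. Since $1-P_i\le e^{-p_i\theta}$, each summand is at most $C\psi(1/(p_i\theta))\le CW_i(p_i\theta)$. ∎

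**Lemma 9.** *We have $\tau(2)\ge1$. For every set $S$ of $k\ge1$ nodes,*

$$\tau\Big(\frac{2n}{\sqrt k}\Big)\ge\frac14\min_{i\in S}\frac d{p_ib_i},\qquad\tau\Big(2n\sqrt{\frac mk}\Big)\ge\frac12\min_{i\in S}\frac m{p_iB_i}.$$

*Proof.* With no rounds, the constant inputs $\pm2e_1$ cannot be distinguished. This proves the first claim. For the others, give zero inputs to nodes outside $S$ and consider a $\theta$-round protocol.

*Communication.* For $i\in S$, let $v_{ij}=r\xi_i/\sqrt d$, with independent uniform $\xi_i\in\{\pm1\}^d$. Let $\Pi$ be the public history. Only messages from $S$ carry information about $\xi$, so $I(\xi;\Pi)\le\theta\sum_{i\in S}p_ib_i$ nats.

Each message depends only on the preceding history and one node's input. Hence the $\xi_i$ remain independent given $\Pi$. Pinsker's inequality and the prior independence of the coordinates give $\sum_i\mathrm E\|\mathrm E[\xi_i\mid\Pi]\|^2\le2I(\xi;\Pi)$.

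The mean squared error is therefore at least $\frac{r^2}{n^2d}\big(kd-2I(\xi;\Pi)\big)$. If $\theta$ is below the stated bound and $r=2n/\sqrt k$, this is at least $2$.

*Computation.* For $i\in S$, let $v_{ij}=r\xi_{ij}e_1$, with independent uniform signs. If $\theta$ is below the stated bound, at least $km/2$ signs remain unread in expectation. Given everything that was read, they are independent and uniform. The mean squared error is at least $\frac{r^2}{n^2m^2}\cdot\frac{km}2$, which equals $2$ at the stated $r$. ∎

*Proof of Theorem 3.* Define three pairs $(\kappa_a,r_a)$:

$$(1,\,1),\qquad\Big(\frac d{bp_{\rm a}\sqrt n},\ \sqrt n\Big),\qquad\Big(\frac{\sqrt m}{Bp_{\rm a}\sqrt n},\ \sqrt{nm}\Big).$$

Solving for $\theta$ in Lemma 8 gives, for $r\ge1$,

$$\tau(r)\le1+C\sum_{a=2}^3\kappa_ar_a\min\Big\{\Big(\frac r{r_a}\Big)^2,\Big(\frac r{r_a}\Big)^{2/3}\Big\}\le Cr\sum_{a=1}^3\kappa_a\min\Big\{\frac r{r_a},\frac{r_a}r\Big\}^{1/3}.$$

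Let $\delta_l=\min_a|l-\log_2r_a|$ and $\lambda_l=12(1+\delta_l)^2$. Then $\sum_l1/\lambda_l\le1$, and (1) is at most

$$CN\Big(\sum_a\kappa_a\Big)\sum_l\lambda_l^{4/3}2^{-\delta_l/3}\le CN\sum_a\kappa_a.$$

This is the upper bound. It also shows that the parameter $\ell$ of Theorem 2, at $T=T^*$, is at most $C\ln(nmdN/p_{\rm a})$. The lower bound follows from Theorem 2 and Lemma 9 with $k=n$. ∎

*Proof of Theorem 4.* Since $\psi(x)\le x^2$, we have $W_i(p_i\theta)\le(t_i/\theta)^2$. Lemma 8 gives $\tau(r)\le C\kappa r$, and Theorem 1 gives the upper bound. As above, Theorem 2 then applies.

Order the nodes so that $t_1\ge\dots\ge t_n$, and fix $k$. One of the two summands defining $t_i$ is at least $t_k/2$ for at least half of the first $k$ nodes. Apply the corresponding bound of Lemma 9 to those nodes. Theorem 2 gives

$$T^*\ge cN\Big(1+\frac1n\max_k\sqrt k\,t_k\Big).$$

It remains to note that $\sum_it_i^2\le(1+\ln n)\max_kk\,t_k^2$. ∎
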